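# Low Rank Solutions of the Lasserre Relaxations for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ belong to the matrix set $\mathcal F_t(n)$ underlying the $t$-th Lasserre relaxation of max-cut, and let $X$ be its $n\times n$ block of second moments. Laurent proved that $Y$ is a convex combination of cut matrices when $\operatorname{rank}X\le t+1$, a condition which forces $\operatorname{rank}Y\le 2^t$. Our main result is that, for every constant $K$ and all $t\ge t_0(K)$, the condition $\operatorname{rank}Y\le K2^t$ puts $X$ in the cut polytope. The number $t_0(K)$ is independent of $n$, but very large.

We also prove the following statements, each with a best possible bound.

- $X$ lies in the cut polytope if $\operatorname{rank}X\le 2t+1$.
- $Y$ is a convex combination of cut matrices if $\operatorname{rank}Y<2^{t+2}-2$.
- Any $2^{t+2}-2$ cut matrices form a face of $\mathcal F_t(n)$. This answers a question of Laurent.
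- If the relaxations of levels $t-1$ and $t$ have the same value, then an optimal $Y\in\mathcal F_t(n)$ of rank less than $\binom{2t+2}{t+1}$ certifies that this value is exact.

Finally, if $\operatorname{rank}Y\le c^t$ with $c<4$ fixed and $t$ large, then $Y$ is an affine, not necessarily convex, combination of $(1+o(1))\operatorname{rank}Y$ cut matrices.

**MSC 2020.** 90C22, 90C27, 52B12, 13D40.
**Key words.** Max-cut, semidefinite relaxation, moment matrix, rank, null design.

## 1 Introduction

### 1.1 Preamble

Lasserre's hierarchy [12] gives a sequence of semidefinite upper bounds for max-cut. In the worst case, about $n/2$ levels are needed to reach the optimum on $n$ nodes. The lower bound is due to Grigoriev [9] and Laurent [14], and the upper bound to Fawzi, Saunderson and Parrilo [7]; see also [20]. A given instance may be solved much earlier, and one would like to recognize this from the rank of a solution.

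Anjos and Wolkowicz [2] found such a criterion for the second lifting. Laurent [13, Theorem 20] extended it to all levels: if $\operatorname{rank}X\le t+1$, then $Y$ is a convex combination of at most $2^t$ cut matrices. She later gave conditions on the larger blocks of $Y$ [15], related to the flat extension theorem of Curto and Fialkow [6]. As conditions on $\operatorname{rank}Y$, these are of order $2^t$. For general varieties, the least rank of an extreme moment matrix which is not a point evaluation has been studied by Blekherman [3, 4] and by Blekherman, Sinn and Velasco [5].

These criteria decompose the whole matrix $Y$ with nonnegative coefficients. We will see that this can fail at rank $2^{t+2}-2$. Exactness for max-cut only concerns $X$, and we show that, for large $t$, it persists beyond any fixed multiple of that rank.

### 1.2 The relaxations

Let $V=\{1,\dots,n\}$, $t\ge0$ and $n\ge t+2$. Throughout, $d:=t+1$. Cuts correspond to the points of
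$$\mathcal C:=\{x\in\{\pm1\}^n\mid x_1=1\}.$$
Let $A_j$ be the space of functions on $\mathcal C$ given by polynomials of degree at most $j$, with $A_j=0$ for $j<0$. It has as a basis the monomials $x^I$ with $|I|\le j$ and $|I|\equiv j \pmod 2$.

For a linear functional $L$ on $A_{2d}$ and $s\le d$, let $M_s$ be the matrix of the form $L(pq)$ on $A_s$ in this basis. This is the reduced moment matrix of [13]. The set $\mathcal F_t(n)$ consists of the matrices $Y=M_d\succeq0$ with $L(1)=1$, and $X:=M_1$. The *cut matrices* arise when $L$ is evaluation at a point of $\mathcal C$. We say that $X$ lies in the cut polytope if it is a convex combination of cut matrices.

Given edge weights, let $w\in A_2$ be the function giving the weight of a cut. Let $\mathrm{opt}_t$ be the maximum of $L(w)$ over $\mathcal F_t(n)$. The relaxation is *exact* if $\mathrm{opt}_t=\max_{\mathcal C}w$. This holds whenever an optimal solution has its block $X$ in the cut polytope.

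### 1.3 Contents of the paper

Section 2 deals with decompositions of $Y$. Theorem 4 gives the exact rank thresholds for convex decompositions, and Corollary 5 settles Problem 22 of [13] on faces. Theorem 6 shows that short affine decompositions exist up to rank nearly $4^t$.

Section 3 deals with exactness. It contains the main result, Theorem 9, which treats rank $K2^t$ for $t\ge t_0(K)$. It also contains the sharp condition on $\operatorname{rank}X$ (Theorem 10), and the sharp condition on $\operatorname{rank}Y$ for instances with $\mathrm{opt}_{t-1}=\mathrm{opt}_t$ (Theorem 11). Section 4 describes what remains open.

**Notation.** We write $\log$ for the logarithm to base 2. Changing the signs of some coordinates is called *switching*; it preserves degrees. We identify $\ker M_s$ with $\{p\in A_s\mid L(p^2)=0\}$. If $M_d\succeq0$, then
$$p\in\ker M_s\ \Longrightarrow\ L(pq)=0\ \text{ for all } q\in A_{2d-s}.\tag{1}$$
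Indeed, $(x^Ip)^2=p^2$, so $x^Ip\in\ker M_d$ for $|I|\le d-s$.

A function $v:\mathcal C\to\mathbb R$ is also viewed as a signed measure, with $v(p):=\sum_xv(x)p(x)$. We set $N(v):=|\operatorname{supp}v|$. We call $v$ a *relation of order $D$* if $v(p)=0$ for all $p\in A_{D-1}$. In that case $qv$ is a relation of order $D-j$ for every $q\in A_j$. Relations are the null designs of Frankl and Pach [8], to whom part (i) of the following standard lemma is due.

**Lemma 1.**

(i) *A nonzero relation of order $D$ has $N(v)\ge2^D$. Hence, on a set of fewer than $2^{j+1}$ points, every function agrees with a member of $A_j$.*

(ii) *Let $\chi$ be the product of the coordinates of $\{\pm1\}^m$. A function $v$ on this cube is a relation of order $D$ if and only if $\chi v$ has degree at most $m-D$.*

(iii) *Set $u_i:=(1-x_i)/2$. For each $Z\subseteq\mathcal C$ there is a family $\Delta(Z)$ of $|Z|$ sets, closed under taking subsets, such that for every $j$ the monomials $u^I$ with $I\in\Delta(Z)$ and $|I|\le j$ form a basis of $A_j|_Z$.*

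(iv) *If a nonempty family $\Delta$ is closed under taking subsets, then $\sum_{I\in\Delta}\xi^{|I|}\le|\Delta|^{\log(1+\xi)}$ for $\xi\ge1$. The mean size of its members is at most $\frac12\log|\Delta|$.*

**Proof.** For (i), if $D\ge1$, then some coordinate splits $v$ into two nonzero relations of order $D-1$. Part (ii) follows from the orthogonality of the monomials. For (iii), take the standard monomials of a graded monomial order.

For (iv), split $\Delta$ according to one element into families of sizes $N_0\ge N_1$. Then use induction and the inequality $N_0^p+(2^p-1)N_1^p\le(N_0+N_1)^p$ with $p=\log(1+\xi)\ge1$. Differentiating at $\xi=1$ bounds the mean. □

## 2 Decomposing Moment Matrices into Cut Matrices

### 2.1 Two rank inequalities

Let $\Lambda$ be any linear functional on $A_\ell$. Let $\rho_a(\Lambda)$ be the rank of the form $\Lambda(pq)$ on $A_a\times A_{\ell-a}$, and set $\rho(\Lambda):=\sum_a\rho_a(\Lambda)$. If $M_d\succeq0$, then (1) gives $\rho_s(L)=\operatorname{rank}M_s$ for $s\le d$. Therefore
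$$\rho(L)=\operatorname{rank}Y+2\sum_{s=0}^t\operatorname{rank}M_s\le(2t+3)\operatorname{rank}Y.\tag{2}$$

Each coordinate $i$ defines two functionals on $A_{\ell-1}$, the *branches* $\Lambda^\pm(p):=\Lambda(e^\pm p)$, where $e^\pm:=(1\pm x_i)/2$.

**Lemma 2.** *We have $\rho_a(\Lambda)\ge\rho_a(\Lambda^+)+\rho_{a-1}(\Lambda^-)$. Hence $\rho(\Lambda)\ge\rho(\Lambda^+)+\rho(\Lambda^-)$.*

**Proof.** Take rows from $A_a$ and $e^-A_{a-1}$, and columns from $e^+A_{\ell-a-1}$ and $A_{\ell-a}$. Since $e^-e^+=0$, the resulting matrix is block triangular. Its diagonal blocks have ranks $\rho_a(\Lambda^+)$ and $\rho_{a-1}(\Lambda^-)$. □

The next bound is the one predicted by the Eisenbud–Green–Harris conjecture, of which a proof in characteristic zero is given in [18]. Our case has a short direct proof by splitting along linear factors, as in Abedelfatah [1].

**Lemma 3.** *Let $\Lambda\ne0$ be a functional on $A_\ell$, and let $1\le e\le\ell+1$. Suppose that some $f\in A_e$ without zeros on $\mathcal C$ satisfies $\Lambda(fA_{\ell-e})=0$. Then $\rho_a(\Lambda)$ is at least the coefficient of $\xi^a$ in*
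$$(1+\xi+\dots+\xi^{e-1})(1+\xi)^{\ell-e+1}.$$

**Proof.** We use induction on $\ell$. If $\ell=e-1$, the claim is that $\rho_a(\Lambda)\ge1$ for $0\le a\le\ell$. This holds because the products $A_aA_{\ell-a}$ span $A_\ell$.

Let $\ell\ge e$. If every coordinate had a zero branch, then $\Lambda$ would be a nonzero multiple of a point evaluation, contrary to $\Lambda(f)=0$. So some coordinate has two nonzero branches. Both satisfy the hypothesis with $\ell-1$ in place of $\ell$, and Lemma 2 completes the induction. □

### 2.2 Convex combinations and faces

**Theorem 4.** *Let $Y\in\mathcal F_t(n)$. Assume that $\operatorname{rank}Y<2^{t+2}-2$, or that $\operatorname{rank}M_s<\sum_{j=0}^s\binom{t+2}j$ for some $1\le s\le t$. Then $Y$ is a convex combination of $\operatorname{rank}Y$ cut matrices. None of these bounds can be increased.*

**Proof.** We follow the base point argument of [3, 4]. If the members of $\ker Y$ had no common zero on $\mathcal C$, then a generic member would have no zero at all. Lemma 3 with $e=d$ and $\ell=2d$ would then contradict the hypothesis.

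So let $z$ be a common zero. The vector $(z^I)$ lies in the range of $Y$. Subtracting a suitable positive multiple of the cut matrix of $z$ leaves a semidefinite moment matrix whose rank is smaller by one. The ranks of the blocks $M_s$ do not increase. We repeat until the zero matrix is reached.

For sharpness, let $n=t+3$, so that $N:=|\mathcal C|=2^{t+2}$. As in the Cayley–Bacharach construction of [3], let $\mu$ equal $-1/(N-1)$ at one point $z$ and $1$ elsewhere. Here $A_d=\{p\mid\sum_x\chi(x)p(x)=0\}$, so the Cauchy–Schwarz inequality gives $\mu(p^2)\ge0$ on $A_d$. After scaling, $\mu$ defines a matrix $Y\in\mathcal F_t(n)$.

The kernel of this matrix contains $\chi/\mu$, which has no zero. Thus $Y$ is not a convex combination of cut matrices. Yet $\operatorname{rank}Y\le N-2$ and $\operatorname{rank}M_s\le\dim A_s=\sum_{j\le s}\binom{t+2}j$. □

The cuts in a convex decomposition lie in the range of $X$, so there are at most $2^{\operatorname{rank}X-1}$ of them. Hence Theorem 4 contains [13, Theorem 20], and for $t\ge1$ it allows $\operatorname{rank}X=t+2$.

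Laurent [13, Problem 22] asked whether any $2^{t+1}$ cut matrices form a face of $\mathcal F_t(n)$, and confirmed this for $t=0,1,n-2$. Nearly twice as many do.

**Corollary 5.** *The convex hull of any set of at most $2^{t+2}-2$ cut matrices is a face of $\mathcal F_t(n)$. For $n=t+3$, this fails for $2^{t+2}-1$ cut matrices.*

**Proof.** Let $S\subseteq\mathcal C$ be the set of cuts, and let $Y_0$ be the average of their matrices. The smallest face containing $Y_0$ is
$$F=\{Y\in\mathcal F_t(n)\mid\ker Y\supseteq\ker Y_0\}.$$
If $|S|=1$, this face is a point. Otherwise $F$ is the convex hull of its relative boundary, whose members have rank less than $|S|$. By Theorem 4, $F$ is the convex hull of the cut matrices it contains.

If the matrix of $z$ lies in $F$, then every $p\in A_d$ which vanishes on $S$ also vanishes at $z$. Lemma 1(i) forces $z\in S$.

For $n=t+3$, the average of all cut matrices but one is positive definite, so it lies in no proper face. □

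### 2.3 Affine combinations

If negative coefficients are allowed, then short decompositions exist in a much larger range.

**Theorem 6.** *Let $Y\in\mathcal F_t(n)$, and let $\rho(L)$ be as in (2).*

(i) *If $\rho(L)<4^{t+1}$, then $Y$ is, in a unique way, an affine combination of $N<2^{2t+1}$ cut matrices with nonzero coefficients. This can fail when $\rho(L)=4^{t+1}$.*

(ii) *Fix $1\le c<4$. If $\operatorname{rank}Y\le c^t$ and $t$ is large, then (i) applies. Moreover $N\le(1+o(1))\operatorname{rank}Y$, and only $o(N)$ coefficients are negative, as $t\to\infty$, uniformly in $n$.*

The main step does not use positivity.

**Proposition 7.** *Let $\Lambda$ be a functional on $A_\ell$ with $\rho(\Lambda)<2^\ell$. Then $\Lambda$ is represented by a signed measure $\mu$ with $N(\mu)<2^{\ell-1}$ and $N(\mu)\le\rho(\Lambda)$.*

**Proof.** We use induction on $\ell$. We may assume that $\Lambda\ne0$, which forces $\ell\ge2$.

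By Lemma 2, each coordinate has a branch with $\rho<2^{\ell-1}$. After switching, this is the branch $p\mapsto\Lambda(u_ip)$. By induction, it is represented by a measure $\mu_i$ with $N(\mu_i)<2^{\ell-2}$.

The measures $(1-u_i)\mu_i$ and $u_j\mu_i-u_i\mu_j$ are relations of order $\ell-1$ on fewer than $2^{\ell-1}$ points. So they vanish, and there is a measure $\mu$ with $u_i\mu=\mu_i$ for all $i$. Its value at the all ones point is still free, and we choose it so that $\mu(1)=\Lambda(1)$. Since $A_\ell=\mathbb R+\sum_iu_iA_{\ell-1}$, the measure $\mu$ represents $\Lambda$.

It remains to bound $N:=N(\mu)$. Let $Z:=\operatorname{supp}\mu$ and $h_a:=\dim A_a|_Z$. Let $m$ be the mean size of the members of $\Delta(Z)$. Sylvester's rank inequality gives
$$\rho_a(\Lambda)\ge h_a+h_{\ell-a}-N.\tag{3}$$
Since $\sum_{a=0}^\ell h_a\ge N(\ell+1-m)$, summing over $a$ yields
$$\rho(\Lambda)\ge N(\ell+1-2m).\tag{4}$$

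The monomials $u^I$ with $i\in I\in\Delta(Z)$ are independent on $Z$, and they vanish on $Z\setminus\operatorname{supp}\mu_i$. So there are fewer than $2^{\ell-2}$ of them. Lemma 1(iv), applied to the sets $I\setminus\{i\}$, shows that these sets $I$ have mean size at most $\ell/2$. Summing over $i$ gives
$$\sum_{I\in\Delta(Z)}|I|^2\le\frac\ell2\sum_{I\in\Delta(Z)}|I|.$$
Hence $m\le\ell/2$, and (4) gives $N\le\rho(\Lambda)<2^\ell$.

By (4) and Lemma 1(iv), we also have $N(\ell+1-\log N)<2^\ell$. The left side is concave in $N$, and it equals $2^\ell$ at $N=2^{\ell-1}$ and at $N=2^\ell$. Therefore $N<2^{\ell-1}$. □

**Example 8.** Let $n=2t+3$. By [9, 14], there is a matrix $Y^*\in\mathcal F_t(n)$ with $X_{ij}=-1/(n-1)$ for all $i\ne j$. The function $\sigma:=\sum_ix_i$ has no zero and satisfies $L(\sigma^2)=0$. So $X$ is not in the cut polytope.

If $\mu$ represents $L$, then $\sigma\mu$ is a nonzero relation of order $2d$, by (1). Hence $N(\mu)\ge4^d$. Also $\sigma A_{s-1}\subseteq\ker M_s$, so
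$$\operatorname{rank}M_s\le\dim A_s-\dim A_{s-1}=\binom{2t+2}s.$$
By Proposition 7, equality holds for all $s\le d$, and $\rho(L)=4^{t+1}$.

**Proof of Theorem 6.** In (i), existence follows from Proposition 7, uniqueness from Lemma 1(i), and sharpness from Example 8.

For (ii), relation (2) and Proposition 7 give $N\le\rho(L)\le(2t+3)c^t<4^{t+1}$ for large $t$. Keep the notation of the preceding proof. Then $k:=N-h_d$ counts the members of $\Delta(Z)$ of size greater than $d$. By Lemma 1(iv),
$$k/N\le N^{\log(1+\xi)-1}\xi^{-d}.$$
Since $c<4$, we have $c^{\log(1+\xi)-1}<\xi$ for $\xi$ slightly larger than 1. Thus $k=o(N)$.

By (3), $\operatorname{rank}Y\ge N-2k$. Finally, the form $\sum_x\mu(x)p(x)^2$ is nonnegative on a subspace of $\mathbb R^Z$ of codimension $k$. So $\mu$ has at most $k$ negative values. □

## 3 Rank Conditions for Exactness

We now state the main result.

**Theorem 9.** *For all integers $K,s\ge1$ there is a number $t_0(K,s)$ with the following property. If $t\ge t_0(K,s)$ and $Y\in\mathcal F_t(n)$ satisfies $\operatorname{rank}Y\le K2^t$, then $M_s$ is a convex combination of cut matrices. In particular $X$ lies in the cut polytope, and the relaxation is exact whenever such a $Y$ is optimal.*

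The proof is given in Sections 3.2 and 3.3. The next two conditions do not require $t$ to be large.

**Theorem 10.** *If $Y\in\mathcal F_t(n)$ and $\operatorname{rank}X\le2t+1$, then $X$ lies in the cut polytope.*

**Theorem 11.** *Let $t\ge1$, and consider edge weights with $\mathrm{opt}_{t-1}=\mathrm{opt}_t$. If an optimal $Y\in\mathcal F_t(n)$ satisfies $\operatorname{rank}M_s<\binom{2t+2}s$ for some $1\le s\le t+1$, then the relaxation is exact.*

Example 8 shows that both bounds are best possible. For Theorem 11, take unit weights on $K_{2t+3}$, so that $w=(n^2-\sigma^2)/4$. Then $Y^*$ is optimal, and $\mathrm{opt}_{t-1}=\mathrm{opt}_t=n^2/4>\max w$.

### 3.1 Proof of Theorems 10 and 11

By separation, $M_s$ is a convex combination of cut matrices if and only if $L(f)\ge0$ for every $f\in A_{2s}$ which is positive on $\mathcal C$. We verify this with a weighted dual form of the coherence criterion of Saunderson, Chandrasekaran, Parrilo and Willsky [21, Theorem 4.2].

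**Lemma 12.** *Let $\mu$ be a signed measure with support $Z$ such that $\mu(p^2)\ge0$ for all $p\in A_d$, and let $f>0$ on $Z$. Suppose that every relation $v$ of order $d+1$ supported in $Z$ satisfies*
$$f(z)v(z)^2\le\frac12\sum_xf(x)v(x)^2\quad\text{for all }z.\tag{5}$$
*Then $\mu(f)\ge0$.*

**Proof.** Let $P$ be the orthogonal projection of $\mathbb R^Z$ onto $\{p/\sqrt f\mid p\in A_d\}$. The orthogonal complement of this space consists of the vectors $\sqrt f\,v$, with $v$ as in the statement. Hence (5) says that $P_{zz}\ge\frac12$.

Set $\nu:=f\mu$. Each column of $P$ has the form $p/\sqrt f$, so $\sum_x\nu(x)P_{xz}^2\ge0$. Sum this over the points $z$ with $\nu(z)<0$, and use $\sum_{z\ne x}P_{xz}^2=P_{xx}-P_{xx}^2\le\frac14$. We obtain
$$\frac14\sum_{\nu(z)<0}|\nu(z)|\le\frac14\sum_{\nu(x)>0}\nu(x).\qquad\square$$

**Proof of Theorem 10.** Let $B\ni1$ index a basis of the columns of $X$, so that $|B|-1\le2d-2$. For each node $j$, let $\ell_j$ be the linear form in the variables $x_B$ with $x_j-\ell_j\in\ker X$. By (1), replacing every $x_j$ by $\ell_j$ in a monomial of degree at most $2d$ does not change its value under $L$.

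All functions of $x_B$ lie in $A_{2d-2}$. On them, $L$ is given by a signed measure on the cube $\{\pm1\}^{B\setminus\{1\}}$. For every such function $q$, relation (1) gives
$$L((\ell_j^2-1)q)=L((\ell_j-x_j)(\ell_j+x_j)q)=0.$$
So every $\ell_j$ takes only the values $\pm1$ on the support of this measure. Its image under $x_B\mapsto(\ell_j)_{j\in V}$ is therefore a measure $\mu$ on $\mathcal C$ representing $L$. The support $Z$ of $\mu$ projects injectively to the small cube.

We now multiply by the parity function, as in [7, 20]. Let $f\in A_2$ be positive, and let $v$ be a relation of order $d+1$ supported in $Z$. Viewed on the small cube, $fv$ is a relation of order $d-1$, while $\chi v$ has degree at most $d-3$. Hence $\sum_x\chi(x)f(x)v(x)^2=0$. This implies (5), and Lemma 12 applies. □

**Proof of Theorem 11.** The program defining $\mathrm{opt}_{t-1}$ is strictly feasible. By semidefinite duality,
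$$f:=\mathrm{opt}_{t-1}-w=\sum_ip_i^2\quad\text{with }p_i\in A_{d-1}.$$
By hypothesis $L(f)=0$, so every $p_i$ lies in $\ker M_{d-1}$. Since $p_if\in A_{d+1}$, relation (1) gives $L(f^2)=\sum_iL(p_i\cdot p_if)=0$. Thus $f\in\ker M_2$, and $L(fA_{2d-2})=0$.

If the relaxation were not exact, then $f$ would have no zero. Lemma 3 with $e=2$ and $\ell=2d$ would give $\operatorname{rank}M_s\ge\binom{2d}s$ for all $s\le d$. □

### 3.2 Relations with small support

For an integer $K\ge1$, a *$(D,K)$-relation* is a nonzero relation $v$ of order $D$ with $N(v)\le K2^D$. In view of Theorem 6 and Lemma 12, we must prove (5) for such relations. We first locate their supports. Below twice the minimum size, the analogous objects over $\mathrm{GF}(2)$ were classified by Kasami and Tokura [10]; see [11] for trades. We need a coarser description, valid over $\mathbb R$ for every $K$.

For a nonempty set $Z\subseteq\mathcal C$, let $\pi(Z)$ be the partition of $V$ in which $a\sim b$ when $x_ax_b$ is constant on $Z$. Write $|\pi|$ for the number of classes of a partition $\pi$. Choosing one node from each class not containing node 1 gives the *free coordinates* of $\pi$.

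A *subcube* is a nonempty subset of $\mathcal C$ defined by equations $x_ax_b=\pm1$. If its partition is $\pi$, then the free coordinates identify it with $\{\pm1\}^{|\pi|-1}$, and this identification preserves degrees. Every nonempty $Z$ lies in a subcube with partition $\pi(Z)$.

Let $\vee$ denote the finest common coarsening of partitions. A nonempty intersection of subcubes with partitions $\pi$ and $\pi'$ has partition $\pi\vee\pi'$. Subadditivity of the rank of edge sets, in the complete graph on the classes of $\pi$, gives
$$|\alpha\vee\beta|\ge|\alpha\vee\beta\vee\pi|\ge|\alpha\vee\pi|+|\beta\vee\pi|-|\pi|.\tag{6}$$

**Proposition 13.** *For every $K$ there is a number $\kappa$ such that the support of any $(D,K)$-relation is covered by at most $\kappa$ subcubes of dimension at most $D+\kappa$.*

#### Two preliminary results

We use the following consequence of a theorem of Razborov and Viola [19]; see [16, Theorem 1.3].

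> For every $j$ there is an $M$ with the following property. A real multilinear polynomial of degree $i$, with $1\le i\le j$, which has $M$ monomials of degree $i$ in pairwise disjoint sets of variables, is nonzero on at least half of the $\pm1$ cube.

**Lemma 14.** *For all $K$ and $R$ there is an integer $r=r(K,R)$ with the following property. The support of any $(D,K)$-relation $v$ contains a set $Z$ such that $|Z|\ge2^{D-r}$ and*

(a) *any set of at most $R$ free coordinates of $\pi(Z)$ takes all sign patterns on $Z$;*

(b) *$|\pi(Z)|\le D+r$.*

**Proof.** Choose $j$ with $2^j\ge8K^2$, and let $M$ be as above. We may assume that $R\ge2^{Mj^2}$. Set $\varepsilon:=2^{-R-1}/K$.

Start with $(u,D')=(v,D)$. As long as some $q\in A_i$ with $i\le R$ satisfies $0<N(qu)<(1-\varepsilon)2^{-i}N(u)$, replace $(u,D')$ by $(qu,D'-i)$. The ratio $N(u)/2^{D'}$ is initially at most $K$, is always at least 1, and shrinks by a factor $1-\varepsilon$ at each step. So there are at most $\varepsilon^{-1}\ln K$ steps.

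Let $Z$ be the final support. Then $|Z|\ge2^{D'}$, and $Z$ has the following property.

> $(*)$ If $q\in A_i$ with $i\le R$ does not vanish identically on $Z$, then it is nonzero on at least a fraction $(1-\varepsilon)2^{-i}$ of $Z$.

Suppose that (a) fails, and let $S$ be a minimal set on which it fails. Let $s:=|S|$, and let $\nu$ be the number of patterns which occur on $S$. Then $2^{s-1}\le\nu<2^s$. By Lemma 1(i), the indicator of each pattern agrees on $Z$ with a member of $A_{s-1}$. So $(*)$ gives $\nu\le2^{s-1}/(1-\varepsilon)<2^{s-1}+1$, that is, $\nu=2^{s-1}$.

By minimality, each edge of the cube $\{\pm1\}^S$ now contains exactly one occurring pattern. Hence $x^S$ is constant on $Z$. As the coordinates in $S$ are free, $s\ge3$. We have $x^I=\pm x^{S\setminus I}$ on $Z$ for $I\subseteq S$, so each pattern indicator has degree at most $\lfloor s/2\rfloor\le s-2$ there. Then $(*)$ gives $\nu(1-\varepsilon)2^{2-s}\le1$, which is false. This proves (a).

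By (a) and $(*)$, a set of density $\alpha$ which depends on at most $R$ free coordinates contains at most a fraction $\alpha+\varepsilon$ of $Z$.

For (b), let $D^*$ be the largest order of $u$, so that $D'\le D^*\le D'+\log K$. Some monomial of degree $D^*$ in the free coordinates is not annihilated by $u$. Suppose that there are at least $D^*+j$ free coordinates. Extend the variables of this monomial to a set $B$ of exactly $D^*+j$ free coordinates.

The marginal of $u$ on $\{\pm1\}^B$ is a nonzero relation of order $D^*$. So it equals $\chi Q$ with $\deg Q\le j$, and its support $T$ satisfies
$$2^{D^*}\le|T|\le|Z|\le K2^{D^*}.$$
Thus $T$ has density at most $K2^{-j}$, while at least a fraction $1/K$ of $Z$ projects into $T$.

Build a decision tree for $Q$ as follows. Stop if the current restriction of $Q$ is constant or has $M$ disjoint monomials of top degree. Otherwise query the variables in a maximal disjoint family of top degree monomials; this lowers the degree. The tree has depth at most $Mj^2$, so it involves at most $R$ variables.

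At each leaf, $Q$ is either zero or nonzero on at least half of the points. The leaves of the second kind cover $T$ and have total density at most $2K2^{-j}$. Hence $1/K\le2K2^{-j}+\varepsilon\le1/(2K)$, a contradiction. Therefore $|\pi(Z)|\le D^*+j$. □

The next lemma finds a subcube which contains many points of the support and is almost parallel to a prescribed partition.

**Lemma 15.** *For every $K$ there is an integer $r_1=r_1(K)$ with the following property. Let $v$ be a $(D,K)$-relation and $\pi$ a partition of $V$. Assume that, for every set $F$ of at most $r_1$ pairs forming a forest on the classes of $\pi$, the products $x_ax_b$ $(ab\in F)$ take all sign patterns on $\operatorname{supp}v$. Then some subcube $C$, with partition $\pi'$, satisfies*
$$|\pi'|\le D+r_1,\qquad|\pi\vee\pi'|\ge|\pi|-r_1,\qquad|C\cap\operatorname{supp}v|\ge2^{D-r_1}.$$

**Proof.** Let $r_0:=r(K,1)$ and $\varepsilon:=2^{-r_0-1}/K$. Choose $R$ with $2^{-R}<\varepsilon$, and set $r_1:=r_0+R(1+\lceil\varepsilon^{-1}\ln K\rceil)$.

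Start with $F=\emptyset$ and $u=v$. Suppose that $F$ can be extended to a forest by $R$ new pairs on which some pattern occupies less than a fraction $(1-\varepsilon)2^{-R}$ of $\operatorname{supp}u$. Then add these pairs to $F$, and multiply $u$ by the $R$ factors $(x_a\pm x_b)/2$ which select that pattern. The product is a relation of order $D-|F|$, and it is nonzero by hypothesis.

As in Lemma 14, this process stops after at most $\varepsilon^{-1}\ln K$ steps. At that point, for every extension of $F$ to a forest by $R$ pairs, each pattern on the new pairs occupies at most a fraction $2^{-R}+\varepsilon<2\varepsilon$ of $\operatorname{supp}u$.

Apply Lemma 14 to the $(D-|F|,K)$-relation $u$. It gives a set $Z\subseteq\operatorname{supp}u$ with $|Z|\ge2^{D-|F|-r_0}\ge2\varepsilon N(u)$. Let $C\supseteq Z$ be the subcube with partition $\pi':=\pi(Z)$. The first and third inequalities hold.

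If $|\pi|-|\pi\vee\pi'|\ge|F|+R$, then $F$ can be extended to a forest by $R$ pairs lying inside classes of $\pi'$. All points of $Z$ have the same pattern on these pairs, which is impossible. This proves the second inequality. □

#### Proof of Proposition 13

A *block* is a union of subcubes with a common partition which is also the common zero set of some members of $A_2$. A single subcube is a block. Call a block *$\kappa$-bounded* if it consists of at most $\kappa$ subcubes and its partition has between $D-\kappa$ and $D+\kappa$ classes.

Any union of $k$ subcubes with partition $\pi$ lies in a block consisting of at most $2^k$ such subcubes. Indeed, the subcubes with partition $\pi$ are the fibres of the map $x\mapsto(x_ax_b)_{a\sim b}$. Take the preimage of the affine hull of the $k$ image points, and recall that an affine space of dimension less than $k$ contains at most $2^k$ sign vectors.

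Let $v$ be a $(D,K)$-relation. Set
$$r_1:=r_1(4K),\qquad m:=K2^{r_1+3},\qquad c:=2m+r(4^mK,2r_1).$$
Starting from the empty family, we modify a family of blocks by two operations:

- replace two blocks by one block containing both;
- add a block which covers at least $2^{D-r_1-3}$ new points of $\operatorname{supp}v$.

There can be at most $m$ additions, and hence at most $2m$ operations. It therefore suffices to prove the following claim. If at most $m$ blocks, all $\kappa$-bounded, fail to cover $\operatorname{supp}v$, then one of the operations is possible with a $\kappa'$-bounded block, where $\kappa'$ depends only on $\kappa$ and $K$.

Let the blocks be $B_i$, with partitions $\pi_i$, and let $x\in\operatorname{supp}v$ be uncovered. Choose $g_i\in A_2$ which vanishes on $B_i$ but not at $x$. Then $v\prod_ig_i$ is a $(D-2m,4^mK)$-relation. Apply Lemma 14 to it with $R=2r_1$. We obtain a set $Z$ whose partition $\pi$ satisfies $D-c\le|\pi|\le D+c$.

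Choose $\theta$ with $m\kappa2^{c+2r_1-\theta}\le2^{-r_1-3}$. Call $B_i$ *close* if $|\pi_i\vee\pi|\ge D-\theta$.

Suppose first that two blocks $B_i,B_j$ are close. Then $|\pi_i\vee\pi_j|\ge D-2\theta-c$ by (6). So $B_i\cup B_j$ is a union of at most $2\kappa2^{\kappa+2\theta+c}$ subcubes with partition $\pi_i\vee\pi_j$, and the first operation is possible.

Otherwise, let $g:=g_i$ if $B_i$ is the only close block, and $g:=1$ if no block is close. Then $gv$ is a $(D-2,4K)$-relation whose support contains $Z$. A forest with at most $r_1$ pairs touches at most $2r_1$ classes. So, by Lemma 14(a), Lemma 15 applies to $gv$ and $\pi$. It gives a subcube $C$ whose partition $\pi'$ satisfies
$$D-c-r_1\le|\pi\vee\pi'|\le|\pi'|\le D+r_1.$$
This subcube contains at least $2^{D-r_1-2}$ points of $\operatorname{supp}gv$, none of which lies in a close block.

If $B_i$ is not close, then (6) gives
$$|\pi_i\vee\pi'|\le|\pi_i\vee\pi|+|\pi'|-|\pi\vee\pi'|<D-\theta+c+2r_1.$$
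By the choice of $\theta$, these blocks together contain at most $2^{D-r_1-3}$ points of $C$. So we may add $C$ to the family. □

### 3.3 Proof of Theorem 9

**Proposition 16.** *For all $K$ and $e$ there is a number $D_0$ such that (5) holds for every $(D,K)$-relation $v$ with $D\ge D_0$ and every $f\in A_e$ which is nonnegative on $\mathcal C$.*

**Proof.** By switching, assume that $z$ is the all ones point. Cover $\operatorname{supp}v$ as in Proposition 13.

A subcube which misses $z$ satisfies an equation $x_ax_b=-1$. We remove it from the cover by multiplying $v$ by $(x_a+x_b)/2$. This preserves $v(z)$ and does not increase $v^2$ anywhere. After decreasing $D$ by a bounded amount, we may therefore assume that $v$ has order $D$ and is covered by at most $m$ subcubes $C_j\ni z$ of dimension at most $D+r$. Here $m$ and $r$ depend only on $K$. Each $C_j$ consists of the points which are constant on the classes of its partition $\pi_j$.

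*Separating the subcubes.* Set $k:=4(r+2m)$. Choose an integer $G$ with
$$m^22^{r-G}<2^{-m-k},\qquad3^{e+2k}(2m2^{-G})^{1/2}\le\frac1{3m}.\tag{7}$$
Set $H:=2mG+m+2$ and $g:=4H^2$.

Suppose that $\dim(C_i\cap C_j)>D-g$ for some $i\ne j$. Then each of $\pi_i,\pi_j$ has at most $r+g$ more classes than $\pi_i\vee\pi_j$. So at most $2(r+g)$ classes of $\pi_j$ are not classes of $\pi_i\vee\pi_j$, and each of these meets at most $r+g+1$ classes of $\pi_i$. The common refinement of $\pi_i$ and $\pi_j$ thus has at most $|\pi_i|+2(r+g)(r+g+1)$ classes.

Replace $C_i$ and $C_j$ by the subcube through $z$ with this refined partition. Increase $r$ accordingly, and recompute $k,G,H,g$. After fewer than $m$ such steps, we have
$$\dim(C_i\cap C_j)\le D-g\quad\text{for all }i\ne j,$$
and all parameters are bounded in terms of $K$ and $e$. We may assume that $D\ge G+m$.

*Describing $v$ on one subcube.* Let $\chi_j$ be the parity function of $C_j$. We construct a set $E_j\subseteq C_j$ and a polynomial $Q_j$ of degree at most $k$ on $C_j$ with three properties:

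1. $E_j$ contains $C_i\cap C_j$ for all $i\ne j$, and $|E_j|\le m2^{D+r-G}$.
2. $v=\chi_jQ_j$ on $C_j\setminus E_j$.
3. If $Q_j\ne0$, then $\dim C_j\ge D-m$ and $|E_j|\le m2^{-G}|C_j|$.

If $\dim C_j<D-g/2$, take $E_j:=C_j$ and $Q_j:=0$. Assume from now on that $\dim C_j\ge D-g/2$.

For $i\ne j$, let $\Gamma_i$ be the graph on the classes of $\pi_j$ in which two classes are adjacent if they meet a common class of $\pi_i$. It has $|\pi_i\vee\pi_j|$ components, and hence at least $g/2=2H^2$ nonisolated vertices.

We choose $G$ edges in every $\Gamma_i$. Each chosen edge is to have a *marked* endpoint which is not the class of node 1 and lies on no other chosen edge. To do so, first reserve a vertex of degree at least $H$ in each graph which has one. Then choose the edges one at a time. Let $T$ consist of the class of node 1, the reserved vertices, and the endpoints chosen so far. Then $|T|<H$.

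- If $\Gamma_i$ has a reserved vertex, join it to a neighbour outside $T$, and mark that neighbour.
- Otherwise fewer than $H^2$ edges of $\Gamma_i$ meet $T$. So some edge avoids $T$, and we mark either endpoint.

For a class $a$ of $\pi_j$, write $x_a$ for the common value of its coordinates on $C_j$. For each chosen edge $ab$ with $b$ marked, replace the variable $x_b$ by $\xi_b:=(1+x_ax_b)/2\in\{0,1\}$. Since $a$ is unmarked and $x_b=x_a(2\xi_b-1)$, this change of variables is invertible. It at most doubles degrees, in either direction.

Let $E_j$ be the set of points of $C_j$ at which, for some $i$, all $G$ variables $\xi_b$ belonging to $\Gamma_i$ equal 1. Then property 1 holds, and $|E_j|\le m2^{-G}|C_j|$.

Now select one chosen edge $ab$ in each $\Gamma_i$, together with nodes $a'\in a$ and $b'\in b$ in a common class of $\pi_i$. The product $q$ of the factors $(x_{a'}-x_{b'})/2$ vanishes on every $C_i$ with $i\ne j$. So $qv$ and $q^2v$ are relations on $C_j$, of orders $D-m$ and $D-2m$ respectively. Moreover $q^2=\prod(1-\xi_b)$ on $C_j$.

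If $\dim C_j<D-m$, then $qv=0$ for every selection. So $v$ vanishes on $C_j\setminus E_j$, and we take $Q_j:=0$.

Otherwise, expand $\chi_jv$ on $C_j$ as a multilinear polynomial in the new variables. By Lemma 1(ii) applied to $q^2v$, setting the selected variables $\xi_b$ to zero leaves a polynomial of degree at most $2(r+2m)$. This holds for every selection. So each monomial of higher degree contains all $G$ variables of some $\Gamma_i$, and therefore vanishes outside $E_j$. Let $Q_j$ be the sum of the remaining terms. It has degree at most $k$ in the original variables, and properties 2 and 3 hold.

*Adding up the pieces.* Let $v_j$ equal $\chi_jQ_j$ on $C_j$ and zero elsewhere. By property 3 and Lemma 1(ii), $v_j$ is a relation of order $D-m-k$. By properties 1 and 2, the relation $v-\sum_jv_j$ is supported in $\bigcup_jE_j$. By (7), this set has fewer than $2^{D-m-k}$ points. Hence
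$$v=\sum_jv_j.$$

The function $F_j:=fQ_j^2$ is nonnegative on $C_j$ and has degree at most $h:=e+2k$. Under the uniform measure, Bonami's inequality [17, Chapter 9] states that $\|F_j\|_4\le3^{h/2}\|F_j\|_2$. With Hölder's inequality, this gives $\|F_j\|_2\le3^h\|F_j\|_1$.

If $Q_j\ne0$, then $E_j\cup\{z\}$ has density at most $2m2^{-G}$ in $C_j$. By the Cauchy–Schwarz inequality and (7), it carries at most a fraction $1/(3m)$ of the sum of $F_j$ over $C_j$.

Let $\Phi:=\sum_j\sum_{x\in C_j}F_j(x)$. The sets $C_j\setminus E_j$ are disjoint, and $fv^2=F_j$ on each of them. Therefore
$$f(z)v(z)^2\le m\sum_jF_j(z)\le\frac\Phi3,\qquad\sum_xf(x)v(x)^2\ge\frac{2\Phi}3.$$
This proves (5). □

We can now finish the proof of Theorem 9. For large $t$, Theorem 6(ii) with $c=3$ represents $L$ by a signed measure whose support $Z$ has at most $2K2^t$ points. So every nonzero relation of order $d+1$ supported in $Z$ is a $(d+1,K)$-relation.

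Let $f\in A_{2s}$ be positive on $\mathcal C$. If $t$ is large in terms of $K$ and $s$, then Proposition 16 gives (5), and Lemma 12 gives $L(f)\ge0$. Hence $M_s$ is a convex combination of cut matrices. □

## 4 Concluding Remarks

**The threshold for exactness.** Let $\tau(t)$ be the least rank of a matrix $Y\in\mathcal F_t(n)$, over all $n$, whose block $X$ is outside the cut polytope. Theorems 4 and 9 and Example 8 give
$$2^{t+2}-2\le\tau(t)\le\binom{2t+2}{t+1},\qquad\lim_{t\to\infty}\frac{\tau(t)}{2^t}=\infty.$$
The two bounds agree for $t=0,1$. The iteration in Proposition 13 produces constants of tower type, so our proof gives no useful rate for the limit. In particular, we have not proved that $\tau(t)\ge c^t$ for any $c>2$. Theorems 6, 10 and 11 suggest the following question.

**Problem 17.** Is $\tau(t)=\binom{2t+2}{t+1}$ for all $t$?

**What an exponential improvement requires.** For $\operatorname{rank}Y\le c^t$ with $c<4$ and $t$ large, Theorem 6 already confines $Y$ to about $\operatorname{rank}Y$ cuts. It would suffice to show that, on every set of that size, each nonnegative quadratic function is a sum of squares of polynomials of degree $t+1$.
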